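# A Key-Reuse Limit for Black-Box Language Model Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box watermark can be exactly distortion-free for one response, yet responses that share a secret key are dependent. We determine how small this dependence can be, in the worst case over language models, when the encoder keeps no state between responses. Let a response consist of $T$ blocks, and allow $n+1$ adaptive calls that each sample a continuation of a chosen prefix. Consider distortion-free schemes whose detector has advantage $1/8$ on the uniform model, over an alphabet of at least $6n^2$ blocks. Whenever $n/T$ tends to $0$ or $\infty$, the least total variation distance between two watermarked responses and two independent samples is
$$\binom{n+T}{T}^{-2+o(1)}.$$
The lower bound holds for every alphabet and every key length. The matching scheme tests the entropy of a sample by resampling it at random positions. When calls greatly outnumber blocks, we also find the trade-off with the false positive rate.

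## 1 Introduction

A service that watermarks its text uses the same secret key many times. If the key favors one answer to a prompt, it favors that answer each time the prompt is asked. With *white-box* access there is a known remedy: generate normally until the text is sufficiently improbable, then use that text to seed the watermark (Christ et al., 2024). This remedy reads the model's probabilities. Bahri and Wieting (2026) showed that a third party who can only sample from the model can still embed a *distortion-free* watermark. Their Lemma A.1 extends the guarantee to repeated use of a key under an independence assumption on the seeds, and the remark after it shows that a shared random key makes outputs dependent. This leaves open how closely any black-box scheme can approach the conclusion of that lemma without the assumption.

In this work, we show that the answer is governed by one binomial coefficient. A stateless distortion-free encoder that makes $n+1$ calls for $T$ blocks, and is detectable on the uniform model, has two-response distortion at least about $\binom{n+T}{T}^{-2}$ on some other model. For large block alphabets we give a scheme that attains this bound. The bounds agree up to constants when $n$ or $T$ is fixed, and their exponents agree when $n/T$ tends to $0$ or $\infty$. Thus, with a bounded number of calls, each further call divides the optimal distortion by about $T^2$. With a bounded number of blocks, no polynomial number of calls makes it negligible.

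## 2 Related Work

The watermarks of Kirchenbauer et al. (2023), Aaronson (2023) and Kuditipudi et al. (2023) act on the next-token distribution. Giboulot and Furon (2024), Dathathri et al. (2024) and Bahri and Wieting (2026) select among sampled candidates. Yossef et al. (2026) extend distortion-free selection to semantic embeddings. They prove that selecting among $N$ outputs gives a true positive rate of at most $N$ times the false positive rate, and they measure diversity under a fixed key experimentally.

Key reuse is known to cause distortion. Wu et al. (2024) show that exact distortion-freeness fails under key collisions. Gloaguen et al. (2024) and Guo et al. (2026) exhibit the effect for particular families of schemes. On the other hand, Christ et al. (2024) construct white-box watermarks that are *undetectable* by any efficient observer, on every prompt. Our lower bound isolates the price of not seeing probabilities.

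The closest lower bounds come from steganography. Hopper et al. (2002) formalized embedding with a sampling oracle. Dedić et al. (2009) proved that the number of samples must be exponential in the rate. They also gave a stateless system whose insecurity is controlled by a promised bound on the channel's min-entropy. We make no such promise: the distortion guarantee must hold for every model. We are not aware of earlier matching bounds for this problem with adaptive prefix calls.

## 3 Algorithm

**High-level sketch.** We sample a response and spread a budget of test calls over its positions at random. A test resamples one position. If no test repeats a token, we treat the text as unlikely to recur and apply the key. Otherwise we return the original sample.

**Preliminaries.** Fix a prompt. A response is a string in $\mathcal V^T$, where $|\mathcal V|=V\ge2$. We call its symbols tokens, although each may be a block of $k$ model tokens, as in Bahri and Wieting (2026). A *model* $p$ specifies a distribution $p(\cdot\mid y)$ for every prefix $y$ of length less than $T$. In the *uniform model*, all of these are uniform. A *call* submits any such prefix and receives a fresh sample of the rest of the response.

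An *encoder* has a random key $K$ and private coins. It makes at most $n+1$ adaptive calls, where $n\ge1$, and outputs a response, whose law given $K$ we denote by $q_K$. The key may have any distribution that does not depend on $p$. The encoder is stateless, so responses are independent given $K$.

The encoder is *distortion-free* if $\mathbb E_Kq_K=p$ for every $p$. It is *support-preserving* if, for every $p$, its output almost surely has positive probability under $p$. The first property implies the second. Its *$Q$-response distortion* is
$$\Delta_Q=\sup_p\ \mathrm{TV}\big(\mathbb E_K\,q_K^{\otimes Q},\ p^{\otimes Q}\big).$$

A *detector* $D_K:\mathcal V^T\to\{0,1\}$ has *level* $\alpha$ if $\mathbb E_KD_K(x)\le\alpha$ for every $x$. Its *power* on a model is the probability that it accepts the encoder's output. A scheme has *advantage* $1/8$ if its detector has some level $\alpha$ and has power at least $\alpha+1/8$ on the uniform model. Throughout, logarithms are natural unless a base is shown, and
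$$B(n,T)=\binom{n+T}{T},\qquad B=B(n,T),\qquad d=\min(n,T).$$
Note that $B(n,T)$ counts the vectors of $T$ nonnegative integers with sum at most $n$.

**Watermark encoding.** The parameters are integers $1\le j\le T$, $r\ge1$, $L\ge2$ and $m\ge1$, and a number $\beta\in(0,1]$. Put $s=T-j$. The key is an ideal random function. It assigns independent values $g(y)\sim\mathrm{Bern}(\beta)$ to strings of length $j$, and $\xi(y)\sim\mathrm{Exp}(1)$ to longer strings. We call $y$ *green* if $g(y)=1$.

> **Algorithm 1: Certified Black-Box Watermarking**
>
> 1. Sample a response $X$.
> 2. Draw $(r_1,\dots,r_j)$ uniformly from the nonnegative integer vectors with sum at most $r$. If it is zero, return $X$. Otherwise let $t^*$ be the last index with $r_t>0$.
> 3. Make $r_t$ calls at $X_{<t}$ for each $t$, and $L-2$ further calls at $X_{<t^*}$. The run is *certified* if, for every $t$, the token $X_t$ and the first tokens returned by these calls at $X_{<t}$ are all distinct.
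> 4. The $L$ *candidates* are $X_{\le j}$, followed by the length-$j$ prefixes of the responses completed by the last $L-1$ calls at $X_{<t^*}$. If the run is not certified or no candidate is green, return $X$. Otherwise let $Y$ be the first green candidate.
> 5. Repeat $s$ times: sample $m$ next tokens at $Y$, let $c_a$ be the count of token $a$, and append the sampled token that minimizes $\xi(Ya)/c_a$. Return $Y$.

This uses at most $n+1$ calls, where $n=r+L-2+ms$.

**Watermark detection.** Accept $x$ if $x_{\le j}$ is green and $\sum_{t>j}\xi(x_{\le t})\le 8s/m$.

**Relation to similar work.** Step 5 is the selection rule of Bahri and Wieting, seeded by the whole prefix, and the sum in the detector is their Gamma statistic. Step 4 is rejection sampling as in Hopper et al. (2002). Using a high-entropy prefix as a seed is due to Christ et al. (2024). The new component is the randomized test in Steps 2 and 3, which takes the place of their entropy computation.

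## 4 Theory

We first bound the distortion of every encoder from below and then show that Algorithm 1 meets the bound. The Appendix contains the proofs.

**Theorem 4.1 (Lower bound under key reuse).** *There is an absolute constant $A$ with the following property. Let $n,T\ge1$ and $V\ge2$. Put $\kappa=2$ if $n\ge T$, and $\kappa=2+\min\{n,\log(T/n)\}$ if $n<T$. Suppose that an encoder with $n+1$ calls has a detector of level $\alpha$ and power at least $\alpha+1/8$ on the uniform model.*

*(a) If the encoder is distortion-free, then*
$$\Delta_2\ \ge\ \frac{\kappa^{-Ad}}{\alpha B^2}.$$

*(b) If it is only support-preserving, then $\Delta_2\ge B^{-A}$.*

*It suffices that the level bound hold on average over a uniformly random $x$. The bounds are witnessed by a test that sees only which of the two responses equal one fixed string.*

Neither bound involves $V$, so a larger alphabet does not help. Since the key is arbitrary, the theorem also covers drawing from a set of keys. Part (b) applies to the flat and recursive schemes of Bahri and Wieting without any assumption on their seeds, and to variants that use beam search or backtracking.

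The main difficulty is cancellation. An encoder that observes low entropy may deliberately favor the responses that its key dislikes, to offset the runs in which it was fooled. Showing that its tests sometimes fail is therefore not enough. We write its total bias as a polynomial and show that $n+1$ calls restrict the monomials too much for complete cancellation.

**Theorem 4.2 (Guarantees for certified watermarking).** *Algorithm 1 is distortion-free, and for every $Q\ge2$,*
$$\Delta_Q\ \le\ Q(Q-1)\,\beta L^2\,\frac{4^{\min(r,j)}}{B(r,j)^2}.$$
*Its detector has level $\beta(8e/m)^s$. On a model $p$ with $\chi=\max_t\mathbb E_{X\sim p}\sum_a p(a\mid X_{<t})^2$, its power is at least*
$$1-\frac1{B(r,j)}-n^2\chi-(1-\beta)^L-\frac18\mathbf 1[s>0].$$

Entropy enters only through the power. The distortion bound holds for all models, including those that pass the tests by luck.

**Corollary 4.3 (Optimal two-response distortion).** *Let $n+T\ge3$ and $V\ge6n^2$. Let $\Delta^*$ be the infimum of $\Delta_2$ over distortion-free schemes with $n+1$ calls and advantage $1/8$. Then*
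$$\kappa^{-Ad}B^{-2}\ \le\ \Delta^*\ \le\ 4^{d+1}B^{-2}.$$
*In particular, $\Delta^*=B^{-2+o(1)}$ if $n/T\to0$ or $n/T\to\infty$. Moreover, $\Delta^*=\Theta(T^{-2n})$ for fixed $n$, and $\Delta^*=\Theta(n^{-2T})$ for fixed $T$.*

For comparison, run the flat scheme of Bahri and Wieting with $k=1$ and $m=2$ on a model whose only randomness is a fair choice of the last token. The key's preferred token appears with probability $3/4$, so two responses agree with probability $5/8$. Hence $\Delta_2\ge1/8$ with $2T$ calls. The scheme behind Corollary 4.3 carries a weaker watermark, but it has $\Delta_2\le16/(T+1)^2$ with two calls in total.

**Corollary 4.4 (When undetectability is possible).** *Let $n$ and $T$ be polynomially bounded in a security parameter, with $n+T\ge3$ and $V\ge6n^2$. There are support-preserving schemes with $n+1$ calls, advantage $1/8$, and negligible $\Delta_Q$ for every polynomial $Q$ if and only if $1/B$ is negligible.*

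The test in Theorem 4.1 only compares strings. The impossibility therefore holds against efficient non-uniform observers too, whatever cryptography the encoder uses.

Finally, a small false positive rate uses up tokens that could otherwise protect the key.

**Theorem 4.5 (Trade-off with the false positive rate).** *Let $V\ge6T(n+1)^2$. Let $\Delta_Q^*(\alpha)$ be the infimum of $\Delta_Q$ over distortion-free schemes with $n+1$ calls, level $\alpha$, and power at least $1/2$ on the uniform model.*

*(a) Fix $a\in(0,1)$ and let $\alpha=B^{-a}$. If $T\to\infty$ and $n/T\to\infty$, then*
$$\Delta_2^*(\alpha)=(\alpha B)^{-2+o(1)}.$$

*(b) Fix $T$, an integer $0\le s<T$, and $\theta\in(0,1)$. Let $\alpha=n^{-s-\theta}$. As $n\to\infty$, uniformly in $Q\ge2$,*
$$\Delta_Q^*(\alpha)=\Theta\Big(\min\big\{1,\ Q^2\,n^{\theta-2(T-s)}\big\}\Big).$$

In part (b), an optimally used key lasts for $\Theta(n^{T-s-\theta/2})$ responses before the distortion reaches a constant. This exponent is discontinuous. It drops by $1/2$ each time $s+\theta$ crosses an integer, because the watermark must then begin one block earlier.

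## 5 Conclusion

For stateless black-box watermarks, the worst-case cost of key reuse is set by the number of ways to distribute the extra calls over the positions of a response. Choosing one of these ways uniformly is essentially optimal. When $n/T$ tends to a positive constant, our bounds show that the optimal distortion is exponentially small in $T$, but they do not identify the rate. Our scheme has guaranteed power only for blocks of small collision probability, and it is not robust to edits. The lower bounds apply to robust schemes as well.

## Appendix A: Omitted Proofs

### A.1 The lower bound

The first lemma adapts the counting argument of Dedić et al. (2009) to calls that return whole continuations.

**Lemma A.1.** *Consider a support-preserving encoder on any model $p$. Almost surely, it outputs $x$ only if, for every $t$, some call drew $x_t$ after $x_{<t}$. For almost every key, $q_K(x)\le Bp(x)$. Also, for $1\le j<T$ there are numbers $\mu_K(y)\ge0$, indexed by $y\in\mathcal V^j$ and with sum at most $n+1$, such that*
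$$q_K(x)\le\mu_K(x_{\le j})\,B(n,T-j)\prod_{t>j}p(x_t\mid x_{<t}).$$

*Proof.* Suppose that, with positive probability, a transcript occurs in which $x_t$ is never drawn after $x_{<t}$ and $x$ is output. Take a model that gives this one transition probability zero and all others positive probability. The same transcript and output have positive probability under that model, a contradiction.

Now place an independent stack of samples from $p(\cdot\mid y)$ at every prefix $y$, and answer calls by reading the stacks. Let $G_t$ be the number of entries before the first $x_t$ in the stack at $x_{<t}$. To output $x$, the encoder must read all these entries. A call reads at most one of them, since it then leaves the path $x$. The call that draws $x_T$ after $x_{<T}$ reads none. Thus outputting $x$ requires $\sum_{t>j}G_t\le n$, for every $0\le j<T$.

There are $B(n,T-j)$ such vectors $(G_t)_{t>j}$, and each has probability at most $\prod_{t>j}p(x_t\mid x_{<t})$. Taking $j=0$ gives $q_K(x)\le Bp(x)$.

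For $j\ge1$, let $\mu_K(y)$ be the probability that some stack at $y$ or at an extension of $y$ is read. This event is independent of those stacks, because the run does not depend on them until it occurs. It is necessary for outputting an extension of $y$. Each call causes it for at most one $y$, so $\sum_y\mu_K(y)\le n+1$. ∎

We use the polynomial method (Beals et al., 2001) together with Chebyshev extrapolation, a familiar tool in estimating rare events (Wu and Yang, 2019). We need the classical extremal property of the Chebyshev polynomials in the following form. If $P$ is a real polynomial of degree at most $\ell$ and $0<\gamma<1$, then
$$|P(0)|\le\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^{\ell}\max_{[\gamma,1]}|P|.\tag{1}$$

**Lemma A.2.** *Let $\varphi$ be a real polynomial with $|\varphi(0)|\ge\delta>0$ and $|\varphi|\le M$ on the complex disc $|\zeta|\le2$. Let $\ell\ge h\ge1$ be integers with*
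$$\ell\ge\min\{\deg\varphi,\ \log_2(2M/\delta)+3h\}.$$
*Then $|\varphi(\zeta)|\ge\delta e^{-2h}/2$ for some $\zeta\in[(h/2\ell)^2,1]$.*

*Proof.* Let $P$ be the Taylor polynomial of $\varphi$ of degree $\ell$. Either $P=\varphi$, or Cauchy's estimate gives $|\varphi-P|\le M2^{-\ell}\le\delta e^{-2h}/2$ on $[0,1]$. Apply (1) with $\sqrt\gamma=h/2\ell$. Since $(1+y)/(1-y)\le e^{4y}$ for $0\le y\le1/2$, we get $\max_{[\gamma,1]}|P|\ge\delta e^{-2h}$. ∎

*Proof of Theorem 4.1.* Put $\Lambda=1$ in case (a) and $\Lambda=B$ in case (b). In both cases $\mathbb E_Kq_K\le\Lambda p$ for every model, by Lemma A.1 in case (b). Let
$$h=\lceil d+\log\Lambda\rceil,\qquad v=1/V,\qquad\varepsilon=\sqrt{\alpha\Delta_2}.$$
We may assume $\alpha\le1$. In case (a), $h=d$. In case (b), $h=\Theta(\log B)$, because $B\ge2^d$. All implicit constants in this proof are absolute.

**Step 1: the bias is a polynomial.** For $x\in\mathcal V^T$ and $\eta\in[0,1]^T$, define a model as follows. After $x_{<t}$, it draws $x_t$ with probability $\eta_t$, and otherwise draws a uniformly random different token. After any other prefix, it draws a uniform token. It gives $x$ probability $\pi(\eta)=\prod_t\eta_t$, and for $\eta=v\mathbf 1$ it is the uniform model. Write $q_K^{x,\eta}$ for the encoder's output law on it.

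Summing over transcripts $\tau$ gives
$$q_K^{x,\eta}(x)=\sum_\tau\omega_{K,x}(\tau)\prod_t\eta_t^{a_t}(1-\eta_t)^{b_t}.\tag{2}$$
Here $\omega_{K,x}(\tau)\ge0$ does not depend on $\eta$. The exponents $a_t$ and $b_t$ count the calls in $\tau$ that draw $x_t$, respectively another token, after $x_{<t}$. Each call adds to $a$ the indicator of an interval, possibly empty. It adds at most one unit to $b$, at the position where it leaves the path. By Lemma A.1 we may assume that every $a_t\ge1$. Hence, with $x$ uniform,
$$f(\eta)=\mathbb E_{x,K}\Big[D_K(x)\Big(\frac{q_K^{x,\eta}(x)}{\pi(\eta)}-1\Big)\Big]=\sum_ec_e\eta^e$$
is a polynomial. It has four properties.

*(i) $f(v\mathbf 1)\ge1/8$.* Indeed, this value is the power on the uniform model minus $\mathbb E_{x,K}D_K(x)$.

*(ii) $\pi(\eta)|f(\eta)|\le\varepsilon$ on $[0,1]^T$.* For two responses $X$ and $X'$, consider the statistic $(\mathbf 1[X=x]-\pi)(\mathbf 1[X'=x]-\pi)$. Its values lie in an interval of length at most $1$. Its mean is $0$ for independent samples and $\mathbb E_K(q_K^{x,\eta}(x)-\pi)^2$ for watermarked ones. The latter is therefore at most $\Delta_2$, and Cauchy–Schwarz gives (ii). This is the only place where we use $\Delta_2$, which justifies the claim about the test.

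*(iii) Let $S\subseteq[T]$ and $0<\rho<1$. Set $\eta_t=1$ for $t\notin S$, and write the resulting polynomial as $\sum_ec^S_e\eta^e$. Then, with $|e|=\sum_te_t$,*
$$\sum_e|c_e^S|\rho^{|e|}\le1+\Lambda\Big(\frac{1+\rho}{1-\rho}\Big)^{n+1}.$$
To see this, divide (2) by $\pi$. The terms with $b_t>0$ for some $t\notin S$ vanish. Each other term contributes at most $\omega\prod_{t\in S}\rho^{a_t-1}(1+\rho)^{b_t}$. Since $\sum_tb_t\le n+1$, this is at most $((1+\rho)/(1-\rho))^{n+1}$ times the value of the term when $\eta_t=\rho$ for all $t\in S$. Those values sum to $q_K^{x,\eta}(x)/\pi(\eta)$, whose expectation is at most $\Lambda$.

*(iv) If $c_e\ne0$, the support of $e$ has at most $n$ runs,* where a *run* of a set is a maximal interval in it. Expanding a factor $1-\eta_t$ either leaves the interval of its call unchanged or extends it by one position. So every nonzero exponent vector has the form $e=\sum_{i=1}^{n+1}\mathbf 1_{I_i}-\mathbf 1\ge0$ for intervals $I_i$. A run that starts at $t\ge2$ requires an interval to start at $t$. At least one interval starts at $1$, and at least two do if a run starts there. This proves (iv).

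It remains to find a point at which $\pi|f|$ is large.

**Step 2: the case $n\ge T$.** Let $\rho_0=T/(16n)$. Since $B\ge(n/T)^T$, we have $\rho_0^T\ge16^{-T}/B$. If $v>\rho_0$, then (i) and (ii) give $\varepsilon\ge\rho_0^T/8$.

Otherwise, let $\varphi(\zeta)=f((v+\rho_0\zeta)\mathbf 1)$. By (iii) with $S=[T]$ and $\rho=3\rho_0$, we have $|\varphi|\le1+\Lambda e^{3T/2}=e^{O(h)}$ on $|\zeta|\le2$. Lemma A.2 applies with $\delta=1/8$ and $\ell=O(h)$. It gives $\zeta\in[c,1]$, for an absolute constant $c>0$, with $|\varphi(\zeta)|\ge e^{-O(h)}$. By (ii), $\varepsilon\ge(c\rho_0)^Te^{-O(h)}$.

In either case $\varepsilon\ge e^{-O(h)}/B$, which proves (a) and (b) for $n\ge T$.

**Step 3: for $n<T$, passing to a nearly deterministic model.** Let $M=1+\Lambda7^{n+1}$, the bound in (iii) for $\rho=3/4$. Choose an integer $w=O(h)$ with $M(2/3)^w\le1/16$. As $v\le1/2$, the monomials with more than $w$ variables contribute at most $1/16$ in absolute value to $f(v\mathbf 1)$. Therefore
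$$\frac1{16}\le\sum_U\sum_ec_e\,v^{|e|}\,\mathbf 1[\operatorname{supp}e=U],\tag{3}$$
where $U$ ranges over the subsets of $[T]$ with at most $w$ elements and with $i(U)\le n$ runs.

Let $\partial U$ be the set of positions in $[T]\setminus U$ adjacent to $U$. Use the conventions $0^0=1$ and $e_0=0$. For every $e$ whose support has at most $n$ runs,
$$v^{|e|}\mathbf 1[\operatorname{supp}e=U]=\prod_{t\in U}(v^{e_t}-0^{e_t})\prod_{t\in\partial U}0^{e_t}\sum_{\substack{J\subseteq[T]\setminus U\\|J|\le n-i(U)}}(-1)^{|J|}\prod_{t\in J}0^{e_{t-1}}(1-0^{e_t}).\tag{4}$$
Indeed, the first two products together vanish unless every run of $U$ is a run of $\operatorname{supp}e$, in which case they equal $\prod_{t\in U}v^{e_t}$. In that case $\operatorname{supp}e$ has $k\le n-i(U)$ other runs. The last product is the indicator that every element of $J$ starts one of them. The sum is thus $\sum_{i=0}^k(-1)^i\binom ki=\mathbf 1[k=0]$.

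Multiply out (4). Each pair $(U,J)$ yields at most $2^{w+n}$ terms $\pm z^e$. Here $z\in\{0,v,1\}^T$ does not depend on $e$, and it has at most $3w+2n$ coordinates different from $1$. A pair $(U,J)$ is determined by three choices:

- the set of at most $n$ positions consisting of $J$ and the starts of the runs of $U$, in at most $B$ ways;
- which of these positions belong to $J$, in at most $2^n$ ways;
- the lengths of the runs of $U$, in at most $2^w$ ways.

So the right side of (3) is a signed sum of at most $4^{w+n}B$ values $f(z)$. One of these points $z$ satisfies
$$|f(z)|\ge\delta:=\frac1{16\cdot4^{w+n}B},$$
and its set $S=\{t:z_t\ne1\}$ has size $O(h)$.

**Step 4: making $x$ likely.** The point $z$ may have zero coordinates, and then (ii) says nothing about it. Let $\varphi(\zeta)=f(z+\zeta\mathbf 1_S/8)$. For $|\zeta|\le2$, the coordinates in $S$ have modulus at most $3/4$, so $|\varphi|\le M$ by (iii). Every exponent $e_t$ is at most $n$, so $\deg\varphi\le n|S|$. Lemma A.2 therefore applies with
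$$\ell=O\big(h+\min\{nh,\log B\}\big).$$
At the point that it provides, (ii) gives
$$\varepsilon\ \ge\ \Big(\frac{h^2}{32\,\ell^2}\Big)^{|S|}\frac{\delta e^{-2h}}2\ \ge\ \frac{(2\ell/h)^{-O(h)}}{B}.$$
In case (a), $h=n$ and $\log B\le n(2+\log(T/n))$, so $\ell/h=O(\kappa)$. In case (b), $\ell/h=O(1)$ and $h=O(\log B)$. Squaring finishes the proof. ∎

### A.2 The construction

**Lemma A.3.** *In Algorithm 1, let $\nu(y)$ be the probability that $X_{\le j}=y$ and the run is certified. For every model,*
$$\sum_y\nu(y)^2\le\frac{4^{\min(r,j)}}{B(r,j)^2}.$$

*Proof.* For a distribution $\mu$ on $\mathcal V$ and $0<z\le1$, define
$$F_z(\mu,a)=\sum_{i\ge0}z^i\,\mathbb P(i+1\text{ draws from }\mu\text{ are distinct and the first is }a).$$
Ignoring the $L-2$ further calls can only increase $\nu$. Every allocation in Step 2 has sum at most $r$, so
$$\nu(y)\le\frac{z^{-r}}{B(r,j)}\prod_{t=1}^jF_z\big(p(\cdot\mid y_{<t}),y_t\big).\tag{5}$$

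First take $z=1/2$. The probability in the definition of $F_z$ is at most $\mu(a)(1-\mu(a))^i$. Hence
$$F_{1/2}(\mu,a)\le\frac{2\mu(a)}{1+\mu(a)}\le\sqrt{\mu(a)},$$
and so $\sum_aF_{1/2}(\mu,a)^2\le1$.

Next take $z=1$. The probability that $i$ draws are distinct is $i!$ times the $i$-th elementary symmetric polynomial in the masses of $\mu$. This gives the standard birthday integral (Flajolet et al., 1992),
$$\sum_{i\ge0}\mathbb P(i\text{ draws are distinct})=\int_0^\infty\prod_a(1+u\mu(a))e^{-u\mu(a)}\,du.$$
The function $\psi(x)=\sqrt x-\log(1+\sqrt x)$ vanishes at $0$ and has the decreasing derivative $1/(2+2\sqrt x)$, so it is subadditive. Apply this to the numbers $u^2\mu(a)^2$. With $\sigma=\|\mu\|_2$, it bounds the integrand by $(1+u\sigma)e^{-u\sigma}$, whose integral is $2/\sigma$. Thus $F_1(\mu,a)\le2\mu(a)/\sigma$, and $\sum_aF_1(\mu,a)^2\le4$.

Square (5) and sum over $y_j,y_{j-1},\dots,y_1$, in this order. The two choices of $z$ give $4^r/B(r,j)^2$ and $4^j/B(r,j)^2$. ∎

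*Proof of Theorem 4.2.* **One response.** Condition on a nonzero allocation, on $X_{<t^*}$, and on the tests at earlier positions. The continuations at $X_{<t^*}$, including that of $X$ itself, are then i.i.d., and certification is a symmetric function of them. So each candidate equals $y$ in a certified run with probability $\nu(y)$.

In a certified run the candidates are distinct. Their colors are thus i.i.d., and the selected index is independent of the samples. It follows that the first $j$ output tokens have the same law as $X_{\le j}$.

The decision to return $X$ does not examine $X_{>j}$, so in that case the remaining tokens have the correct conditional law. In Step 5, each round uses fresh exponentials and selects $a$ with probability $c_a/m$, which has mean $p(a\mid Y)$. Hence the algorithm is distortion-free.

**Many responses.** Perform Steps 1–3 for all $Q$ runs. These steps do not use the key. Take independent keys $(g_i,\xi_i)$ for $i\le Q$. Completing run $i$ with key $i$ gives the law $p^{\otimes Q}$.

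Now build one shared key. For $y\in\mathcal V^j$, let $i(y)$ be the first certified run that has $y$ as a candidate, or $1$ if there is none. Copy $g(y)$, and the values of $\xi$ on all extensions of $y$, from key $i(y)$. Given the samples, this key has the correct law, so it is independent of them.

Use the same model randomness in Step 5 of both experiments. Their outputs agree unless some $y$ is a candidate in two certified runs $i\ne i'$ and is green under $g_i$ or $g_{i'}$. This has probability at most
$$\binom Q2\cdot2\beta\cdot L^2\sum_y\nu(y)^2.$$
Lemma A.3 gives the stated bound.

**Level.** For fixed $x$ and $s\ge1$, the detector's sum is $\mathrm{Gamma}(s,1)$ and is independent of $g(x_{\le j})$. It is at most $8s/m$ with probability at most $(8s/m)^s/s!\le(8e/m)^s$. For $s=0$ the level is $\beta$.

**Power.** The allocation is zero with probability $1/B(r,j)$. Steps 3 and 5 compare at most $\binom{n+1}2\le n^2$ pairs of tokens drawn at a common prefix. That prefix belongs to $X$ or to the output, both of which have law $p$. So some compared pair coincides with probability at most $n^2\chi$. A certified run has no green candidate with probability $(1-\beta)^L$.

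In a round of Step 5 with $m$ distinct tokens, the selected value of $\xi$ has mean $1/m$. By Markov's inequality, the sum over such rounds exceeds $8s/m$ with probability at most $1/8$. A union bound completes the proof. ∎

*Proof of Corollary 4.3.* The lower bound is Theorem 4.1(a). For the upper bound, take $j=T$, $r=n$, $L=2$ and $\beta=1/2$. The level is $1/2$, and Theorem 4.2 gives
$$\Delta_Q\le2Q(Q-1)\,4^dB^{-2}.\tag{6}$$
On the uniform model, a run is certified with probability at least $1-1/B-n^2/V\ge1/2$. The output is green with probability $3/4$ in a certified run and $1/2$ otherwise. So the power is at least $5/8$.

For the asymptotics, let $R=\max(n,T)/d$. Then $\log B\ge d\log R$, while $\kappa\le2+\log R$. So $\kappa^{Ad}$ and $4^{d+1}$ are both $B^{o(1)}$ as $R\to\infty$. They are bounded for fixed $d$, because $\kappa\le2+d$. ∎

*Proof of Corollary 4.4.* Necessity is Theorem 4.1(b). For sufficiency, use (6) and $B\ge\binom{2d}d\ge4^d/(2d+1)$. Together they give $\Delta_Q\le2Q^2(2d+1)/B$. ∎

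### A.3 The trade-off

The next lemma says that a strong watermark must already be present in a prefix of the response.

**Lemma A.4.** *Consider a distortion-free scheme with $n+1$ calls, level $\alpha$, and power at least $1/2$ on the uniform model. Let $0\le s<T$ and $j=T-s$. Let $W$ be either $8(n+1)B(n,s)$ or $(8(n+1))^s$. Then there are sets $G_K\subseteq\mathcal V^j$, of density at most $8\alpha W$, such that the output $X$ on the uniform model satisfies $\mathbb P(X_{\le j}\in G_K)\ge1/4$.*

*Proof.* Work on the uniform model, and write $q_K(y)$ for the probability that the output begins with $y$. We claim that
$$\mathbb P\big(V^sq_K(X)/q_K(X_{\le j})>W\big)\le1/8.\tag{7}$$
This is trivial for $s=0$. For the first choice of $W$, it follows from Lemma A.1 and Markov's inequality, since $\mathbb E[\mu_K(X_{\le j})/q_K(X_{\le j})]\le n+1$.

For the second choice, let $N_K(y)$ be the expected number of tokens drawn at the prefix $y$. Every output token must have been drawn, so $q_K(ya)\le N_K(y)/V$. The numbers $N_K(y)$ sum to at most $n+1$ over the prefixes of any one length. Hence each ratio $Vq_K(X_{\le t})/q_K(X_{<t})$ has mean at most $n+1$. With probability at least $7/8$, the average of these ratios over $t>j$ is at most $8(n+1)$. The AM–GM inequality now gives (7).

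The level bound implies that $\mathbb P\big(D_K(X)=1,\ V^Tq_K(X)<1/(8\alpha)\big)\le1/8$. Combining this with (7) and the power bound, we find that with probability at least $1/4$, the prefix $X_{\le j}$ belongs to
$$G_K=\{y\in\mathcal V^j:\ V^jq_K(y)\ge1/(8\alpha W)\}.$$
This set has density at most $8\alpha W$. ∎

Truncating the output gives a distortion-free encoder for responses of length $j$: it extends the given model by uniform tokens, which it simulates itself. Its $Q$-response distortion is at most that of the original encoder.

*Proof of Theorem 4.5.* **Part (a).** Let $R=n/T$. If $i/T\to c\in(0,1]$ and $n'=\Theta(n)$, then $\log B(n',i)=(c+o(1))T\log R$.

For the upper bound, run Algorithm 1 with
$$r=\lfloor n/2\rfloor,\quad m=\lfloor R/2\rfloor,\quad L=2,\quad\beta=1,\quad s=\Big\lceil\frac{\log(1/\alpha)}{\log(m/8e)}\Big\rceil=(a+o(1))T.$$
This respects the call budget. By Theorem 4.2, the level is at most $\alpha$, the power is at least $1-1/6-1/8-o(1)$, and $\Delta_2\le B^{-2(1-a)+o(1)}$.

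For the lower bound, fix $0<a'<a$ and put $s=\lfloor a'T\rfloor$. Then $W=8(n+1)B(n,s)=B^{a'+o(1)}$, so eventually $8\alpha W\le1/8$. Membership in $G_K$ is then a detector for the truncated encoder, with average level $1/8$ and power at least $1/4$. Theorem 4.1(a) gives
$$\Delta_2\ge2^{-Aj}B(n,j)^{-2}=B^{-2(1-a')+o(1)}.$$
Let $a'\to a$.

**Part (b).** Constants may now depend on $T$. Put $j=T-s$. For the upper bound, take
$$r=\lfloor n/3\rfloor,\quad m=\lfloor n/(3T)\rfloor,\quad\beta=\alpha(m/8e)^s=\Theta(n^{-\theta}),\quad L=\lceil2/\beta\rceil.$$
Since $L=o(n)$, the call budget is respected for large $n$. Theorem 4.2 gives level $\alpha$, power at least $1-1/6-e^{-2}-1/8-o(1)>1/2$, and $\Delta_Q=O(Q^2n^{\theta-2j})$.

For the lower bound, apply Lemma A.4 with $W=(8(n+1))^s$, and put $\alpha'=8\alpha W=\Theta(n^{-\theta})$. Run the truncated encoder on the following random model $p$. Each prefix has $b=4j(n+1)^2$ slots, labeled by independent uniform tokens. To draw a token, the model picks a uniform slot and emits its label.

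Averaged over the labels, one run behaves as it does on the uniform model until some slot is picked twice. That happens with probability at most $j\binom{n+1}2/b\le1/8$. Put $H=G_K\cap\operatorname{supp}p$. The encoder is support-preserving, so $\mathbb E_{p,K}\,q_K(H)\ge1/8$. Consequently $q_K(H)\ge1/16$ with probability at least $1/16$.

Each of the $b^j$ slot sequences spells a uniform string, so $\mathbb E|H|\le\alpha'b^j$. Thus, with probability at least $1/32$ over $(p,K)$, we have both
$$q_K(H)\ge1/16\qquad\text{and}\qquad|H|\le N:=32\alpha'b^j=\Theta(n^{2j-\theta}).$$

Fix such a pair $(p,K)$ and let $2\le Q\le\sqrt N$. Given that $k$ of the $Q$ responses fall in $H$, the birthday bound shows that two of them coincide with probability at least
$$1-e^{-k(k-1)/(2N)}\ge\frac{k(k-1)}{4N}.$$
Moreover, $\mathbb E\,k(k-1)\ge Q(Q-1)/256$. So, averaged over $(p,K)$, two watermarked responses coincide with probability $\Omega(Q^2/N)$.

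For independent samples from $p$, the corresponding probability is at most $\binom Q2(1/b+1/V)^j$. Since $V\ge b$, this is $O(Q^2n^{-2j})=o(Q^2/N)$. Some fixed model therefore witnesses $\Delta_Q=\Omega(Q^2/N)$. For $Q>\sqrt N$, the bound $\Delta_Q=\Omega(1)$ follows because $\Delta_Q$ is nondecreasing in $Q$. ∎
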